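\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{A One-Round Proof of the Lookahead Guarantee for Managed Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the guarantees that Neely obtained for
managed repeated games. In such a game, a manager suggests actions so that a
concave function of average utilities is large and no player does worse on
average than under baseline play. The guarantees hold on every sample path and
compare the manager with a benchmark that knows $T$ rounds of the future. The
known proof analyzes Lyapunov drift across frames of $T$ rounds. Here the
Lyapunov function is centered at the running deficit of the benchmark, so that
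a three-line calculation for a single round suffices. That calculation yields
all five of the original theorems, for the same algorithms and with the same
constants. It also applies to benchmarks with no frame structure. An erroneous
Lipschitz claim in the original analysis is corrected along the way.
\end{abstract}

\section{Introduction}

This paper revisits the managed game of Neely \cite{source}. In each round,
$N$ players report what they have observed, together with the \emph{baseline}
actions they would take on their own. A manager then suggests a joint action.
It aims to make a concave function $\phi$ of the average utilities large while
giving each player at least her average baseline utility. The reports form an
arbitrary sequence that is revealed one round at a time.

The main result of \cite{source} concerns a causal algorithm with a parameter
$V$. After $t$ rounds, each player is at most $O(\sqrt{(1+V)/t})$ below her
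baseline average. Further, for every $T$, the long run value of $\phi$ is at
most $O(T/V)$ below that of a benchmark that plans each frame of $T$ rounds in
advance. Theorem~\ref{thm:main} below is the precise statement. The proof
given here relies on no earlier result other than Jensen's inequality.

\subsection{Prior work on lookahead guarantees}

The $T$-slot lookahead benchmark comes from the universal scheduling theory of
\cite{universal}\cite{book}. The proofs there and in \cite{source} add up the
Lyapunov drift over a frame, replace each queue by its value at the start of
the frame, bound the resulting error, and then add up the frames. Liang and
Modiano \cite{liang} also use multi-slot drift, and they treat benchmarks with
bounded backlog by converting them to benchmarks with windows. A related window
benchmark for online convex optimization is studied in \cite{cautious}.

The work closest to the present argument is that of Jenatton, Huang, Csiba, and
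Archambeau \cite{jenatton}. They bound the regret of a primal-dual method by
the movement of its multipliers times the partial sums of the benchmark's
centered residuals. The same principle underlies Lemma~\ref{lem:main}.
However, their analysis goes through Fenchel duality and a regret bound for
projected subgradient descent. It requires convex action sets and a compact set
of multipliers, and neither is available here.

Two other ideas are borrowed. Adding a correction term to a Lyapunov function
to absorb fluctuations is the \emph{perturbed Lyapunov function} method of
Kushner (see \cite{buche} for a use in scheduling). Reading both the constraint
bound and the performance bound from one inequality follows Sinha and Vaze
\cite{sinha}.

\subsection{The ledger of a benchmark}

A lookahead benchmark may leave a player short in one round and repay her in
another. Record the outstanding amounts in a vector $P(t)$, called a
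\emph{ledger}, and let $W(t)$ be the vector of the manager's virtual queues.
This paper replaces the usual Lyapunov function $\frac12\norm{W(t)}^2$ with
\[ \tfrac12\norm{W(t)-P(t)}^2-\tfrac12\norm{P(t)}^2 . \]
The motion of the ledger cancels the one term of the drift that is otherwise
controlled only over a whole frame. Thus no multi-slot drift is needed. Frames
are used only to bound the size of the ledger, an estimate that does not
involve the algorithm. The separate drift arguments in \cite{source}, for
constraints and for performance and for each of three algorithms, become
substitutions into one lemma. The extra argument given there for times between
frame boundaries is also unnecessary.

The proof in \cite{source} is itself elementary, and three of its steps are
kept: squaring the queue update, bounding the change of a queue in one round,
and applying Jensen's inequality. The model and all algorithms below are those
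of \cite{source}.

\section{The general model}

\subsection{Assumptions}

Let $\script{A}=\script{A}_1\times\cdots\times\script{A}_N$ be the set of joint
actions. In round $t\in\{0,1,2,\ldots\}$ the manager learns an event
$\omega(t)$ and a baseline $b(t)\in\script{A}$, and then selects
$\alpha(t)\in\script{A}$. The players follow this suggestion. Utilities are
given by a vector function $\hat u(\alpha,\omega)$ with values in the box
$\script{U}=\prod_{i=1}^N[0,u_i^{max}]$. Define the earned and baseline
utilities by
\[ u(t)=\hat u(\alpha(t),\omega(t)),\qquad x(t)=\hat u(b(t),\omega(t)). \]
A bar denotes a time average, as in
$\overline u(t)=\frac1t\sum_{\tau<t}u(\tau)$. Norms are Euclidean, and
inequalities between vectors are entrywise. Define
\[ B=\frac12\sum_{i=1}^N(u_i^{max})^2,\qquad C=2B. \]
Any two points of $\script{U}$ are within distance $\sqrt{2B}$.

Nothing is assumed about the sequences $\omega(t)$ and $b(t)$, and every
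statement refers to their realized values. As in \cite{source}, the maxima that
define the algorithms are assumed to be attained. Ties are broken arbitrarily.

\subsection{The lookahead objective}

The manager must ensure
\begin{equation}\label{eq:constraint}
\liminf_{t\to\infty}\,[\overline u_i(t)-\overline x_i(t)]\ge0
\quad\forall i\in\{1,\ldots,N\}.
\end{equation}
Its objective is a continuous concave function $\phi:\script{U}\to\mathbb{R}$.
For a positive integer $T$, frame $k$ is the set
$F_k=\{kT,\ldots,(k+1)T-1\}$. Actions $\alpha^*(\tau)\in\script{A}$ for
$\tau\in F_k$ are \emph{feasible} if
\begin{equation}\label{eq:feasible}
\gamma^*[k]:=\frac1T\sum_{\tau\in F_k}\hat u(\alpha^*(\tau),\omega(\tau))
\ge\frac1T\sum_{\tau\in F_k}x(\tau).
\end{equation}
The baseline actions are feasible. Let $\psi_T[k]$ be the supremum of
$\phi(\gamma^*[k])$ over all feasible actions. The target over $K$ frames is
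\[ \Psi_T(K)=\frac1K\sum_{k=0}^{K-1}\psi_T[k]. \]

\section{A one-round comparison}\label{sec:rule}

\subsection{Virtual queues}

All three algorithms are instances of the following rule. Fix $V\ge0$. A vector
$W(\tau)\in\mathbb{R}^n$ starts at $W(0)=0$, and each of its coordinates is
designated either \emph{clipped} or \emph{free}. Round $\tau$ offers a set of
\emph{options} $(r,y)\in\mathbb{R}\times\mathbb{R}^n$, all with
$\norm{y}\le G$. The rule takes an option $(r(\tau),y(\tau))$ that maximizes
\begin{equation}\label{eq:rule}
Vr-W(\tau)\cdot y.
\end{equation}
It obtains $W(\tau+1)$ from $W(\tau)+y(\tau)$ by raising any negative clipped
coordinates to zero. Clipped coordinates of $W(\tau)$ are therefore
non-negative, and one has, coordinate by coordinate and hence in norm:
\begin{align}
\norm{W(\tau+1)}&\le\norm{W(\tau)+y(\tau)},\label{eq:clip}\\
\norm{W(\tau+1)-W(\tau)}&\le\norm{y(\tau)}.\label{eq:step}
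\end{align}

Write $v\preceq w$ if $v_j\le w_j$ on the clipped coordinates and $v_j=w_j$ on
the free ones. This relation implies $W(\tau)\cdot v\le W(\tau)\cdot w$.
Summing $y(\tau)\preceq W(\tau+1)-W(\tau)$ gives
\begin{equation}\label{eq:sum}
\sum_{\tau<t}y(\tau)\preceq W(t).
\end{equation}

\subsection{Drift with a ledger}

Fix a positive integer $t$. A \emph{plan} is any choice of one option
$(r^*(\tau),y^*(\tau))$ from each round $\tau<t$. A \emph{ledger} for the plan
is a sequence of vectors $P(0),\ldots,P(t)$ such that
\begin{equation}\label{eq:ledger}
y^*(\tau)\preceq P(\tau+1)-P(\tau)\ \ \forall\tau<t,\qquad P(t)=0.
\end{equation}

\begin{lem}\label{lem:main} (Comparison)

a) For any plan with a ledger $P$:
\begin{multline}\label{eq:main}
\tfrac12\norm{W(t)}^2+V\sum_{\tau<t}[r^*(\tau)-r(\tau)]\\
\le\tfrac12G^2t+G\sum_{\tau=1}^t\norm{P(\tau)}.
\end{multline}

b) Suppose $\{0,\ldots,t-1\}$ splits into blocks of at most $T$ consecutive
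rounds, with $\sum y^*(\tau)\preceq0$ on each block. Then the left side of
\eqref{eq:main} is at most $\frac12G^2Tt$.
\end{lem}

\begin{IEEEproof}
Define $L(\tau)=\frac12\norm{W(\tau)}^2-W(\tau)\cdot P(\tau)$. Drop the
argument $\tau$ and let a prime denote the value at $\tau+1$. Then:
\begin{align*}
&L'-L\\
&=\tfrac12(\norm{W'}^2-\norm{W}^2)-W\cdot(P'-P)-(W'-W)\cdot P'\\
&\le W\cdot y+\tfrac12G^2-W\cdot y^*+G\norm{P'}\\
&\le V(r-r^*)+\tfrac12G^2+G\norm{P'}.
\end{align*}
The first inequality applies \eqref{eq:clip}, \eqref{eq:ledger}, and
\eqref{eq:step} to the three terms in turn. The second holds because $(r,y)$
maximizes \eqref{eq:rule}. Since $L(0)=0$ and $L(t)=\frac12\norm{W(t)}^2$,
summing over $\tau<t$ proves (a).

For (b), let $P(\tau)$ be the sum of $y^*$ over the rounds that precede $\tau$
in its own block, and let $P(t)=0$. This is a ledger: $P(\tau)+y^*(\tau)$
equals $P(\tau+1)$, except in the last round of a block, where it is
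$\preceq0=P(\tau+1)$. Along each block the norms of $P$ are at most
$0,G,2G,\ldots$, so their mean is at most $(T-1)G/2$. As $P(0)=P(t)=0$, the
right side of \eqref{eq:main} is at most
$\frac12G^2t+\frac12G^2(T-1)t=\frac12G^2Tt$.
\end{IEEEproof}

\section{Weighted sum of utilities}

Let $\phi(u)=\theta\cdot u$ for some $\theta\in\mathbb{R}^N$. The algorithm for
this case starts from $Q(0)=0$, chooses $\alpha(t)\in\script{A}$ to maximize
$(V\theta+Q(t))\cdot\hat u(\alpha,\omega(t))$, and updates
\begin{equation}\label{eq:q}
Q_i(t+1)=\max[Q_i(t)+x_i(t)-u_i(t),0].
\end{equation}

\subsection{Performance for weighted utilities}

\begin{thm}\label{thm:linear} (Theorems 1 and 2 of \cite{source}) Fix $V\ge0$
and let $R=\sum_i|\theta_i|u_i^{max}$. For all positive integers $t,T,K$:

a) $\norm{Q(t)}/t\le\sqrt{(2B+2VR)/t}$.

b) $\overline u_i(t)-\overline x_i(t)\ge-\sqrt{(2B+2VR)/t}$ for all $i$, and so
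\eqref{eq:constraint} holds.

c) If $V>0$, then $\theta\cdot\overline u(KT)\ge\Psi_T(K)-TB/V$.
\end{thm}

\begin{IEEEproof}
The algorithm is the rule of Section~\ref{sec:rule} with $W=Q$ clipped,
$G^2=2B$, and options $r=\theta\cdot\hat u$, $y=x(\tau)-\hat u$, where
$\hat u=\hat u(\alpha,\omega(\tau))$ and $\alpha\in\script{A}$. The baseline
plan has $y^*=0$ and $r-r^*\le R$, so Lemma~\ref{lem:main}(b) with $T=1$ gives
(a). Then \eqref{eq:sum} gives (b). A plan that is feasible on each of $K$
frames satisfies Lemma~\ref{lem:main}(b) with $t=KT$, and it has
$\sum_{\tau<t}r^*(\tau)=T\sum_{k<K}\phi(\gamma^*[k])$. Taking the supremum on
each frame and dividing by $VKT$ gives (c).
\end{IEEEproof}

\subsection{Discussion}

Lemma~\ref{lem:main}(a) can be informative when every lookahead bound is
trivial. Take two players with $u_i^{max}=1$ and $\theta=(0,1)$. Suppose round
$\tau$ offers only the baseline utilities $(1,0)$ and a trade with utilities
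$(1-2^{-\tau},1)$. A single trade violates \eqref{eq:feasible}, so
$\psi_T[k]=0$ for all $T$ and $k$. However, the plan that always trades has the
ledger $P(\tau)=(-\sum_{\sigma=\tau}^{t-1}2^{-\sigma},0)$, for which
$\sum_{\tau=1}^t\norm{P(\tau)}\le2$. Hence \eqref{eq:main} gives
$\overline u_2(t)\ge1-1/V-2\sqrt2/(Vt)$ for $V>0$.

\section{Concave function of utilities}\label{sec:concave}

Now let $\phi$ be any continuous concave function on $\script{U}$. As in
\cite{source}, add a constant if necessary so that $\phi\ge0$, and let
$\phi^{max}$ be its maximum. Define the modulus of continuity
\[ \mu(s)=\max\{|\phi(v)-\phi(w)|:v,w\in\script{U},\ \norm{v-w}\le s\}. \]
Uniform continuity gives $\mu(s)\to0$ as $s\to0$. If $\phi$ has a Lipschitz
constant $M$, then $\mu(s)\le Ms$, and the bounds below imply those of
\cite{source} as they are written there.

\subsection{General algorithm}

Start from $Q(0)=Z(0)=0$. Round $t$ has three steps:
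\begin{itemize}
\item (Proxy variables) Take $\gamma(t)\in\script{U}$ to maximize
$V\phi(\gamma)-Z(t)\cdot\gamma$.
\item (Suggestions) Take $\alpha(t)\in\script{A}$ to maximize
$(Q(t)+Z(t))\cdot\hat u(\alpha,\omega(t))$.
\item (Queue update) Apply \eqref{eq:q} and set $Z(t+1)=Z(t)+\gamma(t)-u(t)$.
\end{itemize}

\subsection{Constraint and performance analysis}

\begin{thm}\label{thm:main} (Theorems 3 and 4 of \cite{source}) Fix $V\ge0$ and
let $\delta(t)=\sqrt{(2C+2V\phi^{max})/t}$. For all positive integers $t,T,K$:

a) $\frac1t\sqrt{\norm{Q(t)}^2+\norm{Z(t)}^2}\le\delta(t)$.

b) $\overline u_i(t)-\overline x_i(t)\ge-\delta(t)$ for all $i$, and so
\eqref{eq:constraint} holds.

c) $\phi(\overline u(t))\ge\frac1t\sum_{\tau<t}\phi(\gamma(\tau))-\mu(\delta(t))$.

d) If $V>0$, then
\[ \frac1{KT}\sum_{\tau<KT}\phi(\gamma(\tau))\ge\Psi_T(K)-\frac{TC}V. \]

e) If $V>0$, then
\begin{gather*}
\phi(\overline u(KT))\ge\Psi_T(K)-\frac{TC}V-\mu(\delta(KT)),\\
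\liminf_{t\to\infty}\big[\phi(\overline u(t))-\Psi_T(\lfloor t/T\rfloor)\big]
\ge-\frac{TC}V.
\end{gather*}
\end{thm}

\begin{IEEEproof}
Let $W=(Q,Z)$, with $Q$ clipped and $Z$ free. For $\alpha\in\script{A}$ and
$\gamma\in\script{U}$, write $\hat u=\hat u(\alpha,\omega(\tau))$ and form the
option
\[ r=\phi(\gamma),\qquad y=(x(\tau)-\hat u,\ \gamma-\hat u). \]
One can take $G^2=2C$. The expression \eqref{eq:rule} equals
\[ [V\phi(\gamma)-Z\cdot\gamma]+(Q+Z)\cdot\hat u-Q\cdot x(\tau), \]
and this is what the algorithm maximizes.

Let $K\ge0$ and $t\ge\max[KT,1]$. On each frame $k<K$, let the plan use any
feasible actions and the constant proxy $\gamma^*[k]$. By \eqref{eq:feasible},
$\sum y^*\preceq0$ on that frame. Let each later round be a block by itself, in
which the plan uses $b(\tau)$ and the proxy $x(\tau)$, so that $y^*=0$ and
$r^*\ge0$. Applying Lemma~\ref{lem:main}(b) and taking the supremum on each
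frame gives
\begin{equation}\label{eq:master}
\tfrac12\norm{W(t)}^2+VT\sum_{k<K}\psi_T[k]
\le V\sum_{\tau<t}\phi(\gamma(\tau))+CTt.
\end{equation}
The case $K=0$, $T=1$ gives (a). The case $t=KT$ gives (d).

By \eqref{eq:sum}, $\overline x(t)-\overline u(t)\le Q(t)/t$ and
$\overline\gamma(t)-\overline u(t)=Z(t)/t$. Together with (a), the first
relation gives (b). The second, with (a) and Jensen's inequality, gives (c):
\[ \frac1t\sum_{\tau<t}\phi(\gamma(\tau))\le\phi(\overline\gamma(t))
\le\phi(\overline u(t))+\mu(\delta(t)). \]
Finally, for $t\ge T$ and $K=\lfloor t/T\rfloor$, part (c) and
\eqref{eq:master} give
\[ \phi(\overline u(t))\ge\frac{KT}t\Psi_T(K)-\frac{TC}V-\mu(\delta(t)). \]
This proves both claims in (e), because $0\le\Psi_T(K)\le\phi^{max}$,
$KT/t\to1$, and $\mu(\delta(t))\to0$.
\end{IEEEproof}

\subsection{The Lipschitz condition}

Part (c) is stated in \cite{source} with $M\delta(t)$ in place of
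$\mu(\delta(t))$, on the grounds that continuity on a compact set implies a
Lipschitz bound. That implication is false, and the stated rate can fail
without such a bound.

Take $\phi(u)=\sqrt{u_1}$, $u_1^{max}=V=1$, and events under which all
utilities are zero. Then $\gamma_1(0)=Z_1(1)=1$, and
$\gamma_1(t)=1/(4Z_1(t)^2)$ for $t\ge1$. Since $Z_1(t)\ge1$ for these $t$:
\[ Z_1(t+1)^3-Z_1(t)^3\le\tfrac34+\tfrac3{16}+\tfrac1{64}<1. \]
Hence $Z_1(t)\le t^{1/3}$, and so $\phi(\gamma(\tau))\ge\frac12t^{-1/3}$ for
all $\tau<t$. As $\phi(\overline u(t))=0$, no error term of order $t^{-1/2}$
can hold in (c). Theorem~\ref{thm:main} shows that the limiting guarantee is
nevertheless true for every continuous concave $\phi$.

\section{More conservative constraints}

The last variant in \cite{source} protects the players in every round. It
allows only actions in
\[ \script{A}(\tau)=\{\alpha\in\script{A}:
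\hat u(\alpha,\omega(\tau))\ge x(\tau)\}, \]
and the supremum that defines $\psi_T[k]$ is restricted in the same way. The
algorithm is that of Section~\ref{sec:concave} with $Q$ removed and
$\script{A}(t)$ in place of $\script{A}$. The constant called $D$ in
\cite{source} comes from squaring the update of $Z$, which gives $D=B$.

\begin{thm} (Theorem 5 of \cite{source}) For this algorithm and benchmark,
Theorem~\ref{thm:main} holds with $Q=0$ and with $C$ replaced by $B$
throughout. In particular, for $V>0$ and all positive integers $T$:
\[ \liminf_{t\to\infty}\phi(\overline u(t))
\ge\liminf_{K\to\infty}\Psi_T(K)-\frac{TB}V. \]
\end{thm}

\begin{IEEEproof}
Take $W=Z$ free and options $r=\phi(\gamma)$,
$y=\gamma-\hat u(\alpha,\omega(\tau))$, for $\alpha\in\script{A}(\tau)$ and
$\gamma\in\script{U}$. Now $G^2=2B$. Since $b(\tau)\in\script{A}(\tau)$, the
plan in the proof of Theorem~\ref{thm:main} is still available, and
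\eqref{eq:master} holds with $B$ for $C$. Parts (a) and (c)--(e) follow from it
as before. Part (b) holds because $u(\tau)\ge x(\tau)$ in every round. The
displayed bound follows from (e).
\end{IEEEproof}

\section{Conclusion}

This paper derived the constraint and lookahead guarantees for managed games
from the drift over a single round. Centering the Lyapunov function at a ledger
shows that the manager's loss against a plan is at most $G^2/(2V)$ per round,
plus $G/V$ times the mean size of the plan's ledger. The baseline has a zero
ledger, which gives the constraints. A $T$-slot lookahead plan has a ledger of
mean size at most $(T-1)G/2$, which gives the performance bounds.

\begin{thebibliography}{9}

\bibitem{source}
M.~J. Neely, ``Sharing information without regret in managed stochastic
games,'' arXiv:1412.8736, 2014.

\bibitem{universal}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic,
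channels, and mobility,'' arXiv:1001.0960, 2010.

\bibitem{book}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to
Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{liang}
Q.~Liang and E.~Modiano, ``Network utility maximization in adversarial
environments,'' arXiv:1712.08672, 2017.

\bibitem{cautious}
N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and
P.~Mertikopoulos, ``Cautious regret minimization: Online optimization with
long-term budget constraints,'' in \emph{Proc. ICML}, PMLR 97,
pp.~3944--3952, 2019.

\bibitem{jenatton}
R.~Jenatton, J.~C. Huang, D.~Csiba, and C.~Archambeau, ``Online optimization
and regret guarantees for non-additive long-term constraints,''
arXiv:1602.05394, 2016.

\bibitem{buche}
R.~Buche and H.~J. Kushner, ``Control of mobile communication systems with
time-varying channels via stability methods,'' \emph{IEEE Transactions on
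Automatic Control}, vol.~49, 2004.

\bibitem{sinha}
A.~Sinha and R.~Vaze, ``Optimal algorithms for online convex optimization with
adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2310.18955.

\end{thebibliography}
\end{document}
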